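# Compressing recurrent Tensor Train networks to a prescribed width

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with bilinear cells is a Tensor Train (TT). Reducing its width to $r$ means approximating a tensor of order $d$ by one of TT-rank $r$. When this width may not be exceeded, the best polynomial-time guarantees on the squared error are $d-1$ times the optimum, for TT-SVD, and $r+1$ times the optimum, for a recent shrinking variant of it. In this paper, we show that a linear loss can be avoided. We give a randomized polynomial-time algorithm whose output has TT-rank at most $r$ and squared error within a factor $\sqrt r\,\mathrm{polylog}(rd)$ of the optimum, for every input tensor. The algorithm finds cheaply removable hidden directions by sampling random trajectories of the network, and combines them by a greedy cover. The same factor follows for distillation of recurrent TT-Networks and for proper agnostic learning of matrix product states in polynomial time.

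## 1 Introduction

Sequence models are often trained at one size and used at a smaller one, so it matters how well a wide network can be compressed. For recurrent networks with bilinear cells the question is algebraic. Their weights form a Tensor Train, and their width is its rank (Khrulkov et al., 2018). Finding the best approximation of a given rank is NP-hard (Hillar & Lim, 2013), and one looks for a guaranteed ratio to the optimal squared error.

The standard method, TT-SVD, has ratio $d-1$ on sequences of length $d$ (Oseledets, 2011). Improving on this bound in polynomial time is one of the open problems collected by Amsel et al. (2026, Section 6). Cedillo Vayson de Pradenne & Cotler (2026) obtained the ratio $r+1$ for target width $r$. To our knowledge, it has remained open whether a polynomial-time algorithm can have a ratio sublinear in both the length and the width. We answer this question affirmatively.

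1. We show that compression is equivalent to finding a cheap *certificate*, a sequence of matrices that obeys linear inequalities and has enough large eigenvalues (Sec. 4).
2. We construct such certificates in polynomial time and obtain the ratio $\sqrt r\,\mathrm{polylog}(rd)$ at width $r$ (Theorem 2 in Sec. 5).
3. We compare this with the known algorithms (Table 2), give a tensor on which both of them lose a factor $\Omega(r)$, and derive a consequence for agnostic learning.

## 2 Recurrent Networks and Tensor Approximation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A TT-Network reads inputs $x_1,\dots,x_d$ through a feature map $f$ with values in $\mathbb F^n$. Starting from $z_0=1$, it computes
$$z_t=\sum_{i=1}^n f_i(x_t)\,A_t(i)\,z_{t-1}$$
and outputs the scalar $z_d$. Its width is the largest dimension of a hidden state $z_t$. The output is a multilinear form $l_{\mathcal X}$ in the feature vectors, with coefficients
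$$\mathcal X^{i_1\dots i_d}=A_d(i_d)\cdots A_1(i_1).$$
Networks of width at most $r$ correspond exactly to tensors with $\operatorname{rank}_{TT}\mathcal X\le r$ (Khrulkov et al., 2018).

If the inputs are independent and the features are whitened, then $\mathbb E|l_{\mathcal X}-l_{\mathcal Y}|^2=\|\mathcal X-\mathcal Y\|^2$ in the Frobenius norm. The smallest loss with which a student of width $r$ can imitate a teacher $\mathcal X$ is therefore
$$\mathrm{OPT}=\min\{\|\mathcal X-\mathcal Y\|^2:\ \operatorname{rank}_{TT}\mathcal Y\le r\}.$$

We assume that $\mathcal X$ is given in the TT-format with some rank $N$. A dense tensor can be converted to this format in time polynomial in its size. As is usual for TT-SVD, we count exact arithmetic operations and eigendecompositions. We also allow uniform and Gaussian random samples.

## 3 Tensor Train reminder

### 3.1 Canonical form

Let $\|\mathcal X\|=1$. We call $t\in\{0,\dots,d\}$ a *cut*. Let $H_t\subset(\mathbb F^n)^{\otimes(d-t)}$ be the span of the slices of $\mathcal X$ obtained by fixing its first $t$ indices, and let $N_t=\dim H_t$. Then $\operatorname{rank}_{TT}\mathcal X=\max_tN_t$, and
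$$H_0=\operatorname{span}\mathcal X,\qquad H_{t-1}\subset\mathbb F^n\otimes H_t,\qquad H_d=\mathbb F .$$
In orthonormal bases the middle inclusion is $x\mapsto\sum_ie_i\otimes A_t(i)x$, where $\sum_iA_t(i)^*A_t(i)=I$. These cores are computable in polynomial time. Put
$$\Phi_t(\nu)=\sum_iA_t(i)\,\nu\,A_t(i)^*,\qquad \Phi_{s,t}=\Phi_t\circ\dots\circ\Phi_{s+1},\qquad \rho_t=\Phi_{0,t}(1).$$
The map $\Phi_{s,t}$ preserves positivity and trace. Its adjoint $\Phi^*_{s,t}$ preserves positivity and the identity. The matrix $\rho_t$ is positive definite, and its eigenvalues are the squared nonzero singular values of the matricization at the cut $t$.

Diagonalizing the Choi matrix of $\Phi_{s,t}$ gives a short representation $\Phi_{s,t}(\nu)=\sum_jC_j\nu C_j^*$ with at most $N_sN_t$ terms. We fix one for each pair $s\le t$ and define the isometry
$$V_{s,t}\,x=\sum_je_j\otimes C_jx. \tag{1}$$

### 3.2 Approximation with a larger rank

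We use the following result as a subroutine.

**Theorem 1** (Cedillo Vayson de Pradenne & Cotler, 2026, Section 2.3 and Corollary C.9). *For $K\ge r$, one can compute in polynomial time a tensor $\mathcal Y$ with $\operatorname{rank}_{TT}\mathcal Y\le K$ and*
$$\|\mathcal X-\mathcal Y\|^2\le\frac{K+1}{K+1-r}\,\mathrm{OPT}.$$

Their algorithm is an SVD sweep that, at each cut, subtracts the $(K+1)$-st squared singular value from the first $K$ and discards the rest. It returns a real tensor on real input, so the theorem holds over both fields.

### 3.3 Matrix facts

We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and nuclear norms, and use $\|AB\|_1\le\|A\|_F\|B\|_F$. All projectors are orthogonal. For $M\succeq0$, let $\mathsf K_D(M)$ be the sum of the $D$ largest eigenvalues. It equals the maximum of $\operatorname{Tr}(PM)$ over projectors of rank at most $D$.

Throughout, $\ell=\lceil\log_2(8rd)\rceil$. For a nonincreasing nonnegative sequence $(x_i)$ of length at most $2r$, grouping the indices $D,\dots,2D-1$ shows that
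$$D\,x_D\ge\frac1\ell\sum_ix_i\quad\text{for some power of two }D\text{ not exceeding the length.}\tag{2}$$

## 4 Compression based on Certificates

A *certificate* is a sequence $S=(S_0,\dots,S_d)$ of positive semidefinite operators, with $S_t$ acting on $H_t$, such that
$$S_{t-1}\succeq\Phi_t^*(S_t),\qquad t=1,\dots,d.$$
Its *cost* is the number $S_0$. Sums and positive multiples of certificates are certificates. For intuition, think of a Markov chain from which some states are deleted, and of the probability of running into a deleted state.

**Table 1.** Reading a certificate as a deletion of hidden states.

| Tensor Train | Markov chain |
|---|---|
| $\rho_t$ | distribution of the state at time $t$ |
| $S_t$ | upper bound on the probability of reaching a deleted state |
| eigenvalue of $S_t$ that is at least $1$ | deleted state |
| cost $S_0$ | upper bound on the lost mass |

**Lemma 1.**
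*(a) From a tensor $\mathcal Y$ of TT-rank at most $K$ one can compute a certificate of cost at most $\|\mathcal X-\mathcal Y\|^2$, with $S_t\preceq I$ and $\operatorname{rank}(I-S_t)\le K$ for all $t$.*

*(b) From a certificate in which each $S_t$ has at most $r$ eigenvalues below $1$, one can compute $\mathcal Y$ of TT-rank at most $r$ with $\|\mathcal X-\mathcal Y\|^2\le S_0$.*

*Both computations take polynomial time.*

*Proof.* (a) Let $P_t$ project onto the span of the slices of $\mathcal Y$ at the cut $t$. Let $S_t$ be the compression of $I-P_t$ to $H_t$. The certificate inequalities follow from $P_{t-1}\preceq I\otimes P_t$. The cost is the squared distance from $\mathcal X$ to $\operatorname{span}\mathcal Y$. The matrices are obtained by contracting the two trains.

(b) Put $M_t=I-S_t$. Then $M_{t-1}\preceq\Phi_t^*(M_t)$, and $M_t$ has at most $r$ positive eigenvalues. Starting from $L_d=\mathbb F$, we construct subspaces $L_{t-1}\subset\mathbb F^n\otimes L_t$ of dimension at most $r$ such that
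$$\|P_{L_t}x\|^2\ge x^*M_tx\qquad(x\in H_t).$$
Given $L_t$, let $C$ be the restriction to $H_{t-1}$ of the projector onto $\mathbb F^n\otimes L_t$. Then $C^*C\succeq\Phi_t^*(M_t)\succeq M_{t-1}$.

The positive semidefinite forms $C^*C$ and $C^*C-M_{t-1}$ are simultaneously diagonal in some basis $(x_i)$, not necessarily orthogonal. The vectors $Cx_i$ are mutually orthogonal, and $\|Cx_i\|^2\ge m_i:=x_i^*M_{t-1}x_i$. By the law of inertia, at most $r$ of the $m_i$ are positive. Set $L_{t-1}=\operatorname{span}\{Cx_i:m_i>0\}$. For $x=\sum c_ix_i$,
$$\|P_{L_{t-1}}x\|^2=\sum_{m_i>0}|c_i|^2\|Cx_i\|^2\ge x^*M_{t-1}x .$$

Finally, take $\mathcal Y=P_{L_0}\mathcal X$. Its slices lie in the spaces $L_t$, and $\|\mathcal X-\mathcal Y\|^2\le1-M_0=S_0$. Each step needs only the matrix of the projection $H_t\to L_t$ and the core $A_t$. ∎

Let $\varphi(x)=x/(1+x)$.

**Lemma 2.** *If $S$ is a certificate, then so is $\varphi(S)$. In particular, for $s\le t$ and $v\in H_s$,*
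$$\operatorname{Tr}\big(\varphi(S_t)\,\Phi_{s,t}(vv^*)\big)\le v^*\varphi(S_s)v .$$

*Proof.* The function $\varphi$ is operator monotone and operator concave. Monotonicity and the operator Jensen inequality give $\varphi(S_{t-1})\succeq\varphi(\Phi_t^*S_t)\succeq\Phi_t^*\varphi(S_t)$. ∎

We fix the parameters
$$h=\lceil\sqrt r\,\rceil,\qquad\gamma=\frac1{8\ell^3},\qquad\eta=\frac{\gamma}{16\ell},\qquad\varepsilon=\frac{\gamma\eta}{256},\qquad\kappa=\frac{\gamma}{8\varepsilon}=\frac{32}\eta .$$
A cut $t$ is *active* for $S$ if $\varphi(S_t)$ has more than $r$ eigenvalues in $[0,\varepsilon]$. If no cut is active, Lemma 1(b) applies to $S/\varepsilon$.

To measure progress, let
$$\theta(x)=\min\Big\{1,\ \max\Big\{0,\frac{\varphi(x)-\varepsilon}{1-2\varepsilon}\Big\}\Big\}.$$
The *deficit* of an active cut is $h+N_t-r-\operatorname{Tr}\theta(S_t)$, which is at least $h$. An inactive cut has deficit zero. Let $\Delta(S)$ be the sum of the deficits. Adding a certificate $W$ cannot decrease an eigenvalue, so it cannot increase a deficit. The *gain* of $W$ is $\Delta(S)-\Delta(S+W)$.

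**The algorithm.**

1. Replace $\mathcal X$ by the output of Theorem 1 with $K=2r-1$. If it is zero, return it. Otherwise normalize it and compute its canonical form.
2. Apply Theorem 1 with $K=r+h$, followed by Lemma 1(a). Let $S$ be the resulting certificate divided by $\varepsilon$.
3. While some cut is active, do the following.
   - Run the search of Sec. 5.2. It returns triples $(v,\tau,\mu)$ with $v\in H_\tau$ and $\mu>0$.
   - For each triple, each cut $u\ge\tau$ and each power of two $D\le2r$, form a candidate certificate $W$. Here $W_u$ is the projector onto the positive eigenspace of
   $$\Phi_{\tau,u}(vv^*)-\frac{\eta}{2D\mu}\,\rho_u, \tag{3}$$
   $W_t=\Phi^*_{t,u}(W_u)$ for $t<u$, and $W_t=0$ for $t>u$.
   - Among the candidates with gain at least $\eta/32$, add to $S$ one with the least ratio of cost to gain. If there is none, report failure.
4. Apply Lemma 1(b) to $S/\varepsilon$ and undo the normalization.

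## 5 Theoretical Analysis

Our goal is to show that Step 3 always has a good candidate. Until the proof of Theorem 2, $\mathcal X$ and $\mathrm{OPT}$ refer to the normalized tensor after Step 1, so $N_t\le2r$. We fix the current certificate $S$ and let $a\ge1$ be the number of active cuts.

For $\mu>0$, let $\Lambda_t$ project onto the eigenvectors of $\rho_t$ with eigenvalue at most $\mu$. A *trail* consists of a unit vector $v\in H_\tau$, a nonempty set $B$ of active cuts $t\ge\tau$, a dimension $D$ and a level $\mu$. Its *weight* is
$$\frac1{|B|}\sum_{t\in B}\mathsf K_D\big(\Lambda_t\,\Phi_{\tau,t}(vv^*)\,\Lambda_t\big),$$
and its *overlap* is $v^*\varphi(S_\tau)v$. Large weight means that the network, started from $v$, often occupies a few directions of small mass. Small overlap means that these directions have not yet been deleted.

We show that a good trail exists, that a comparable one can be found, and that it yields a good candidate.

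### 5.1 Existence of a trail

**Lemma 3.** *There is an interval $J$ of consecutive active cuts, with first element $s$, and a trail $(v,J,D,\mu)$ with $v\in H_s$, of weight at least $\gamma$ and overlap at most $\varepsilon$, such that*
$$\frac{\mu D}{|J|}\le\frac{2\,\mathrm{OPT}}{\gamma a}. \tag{4}$$
*Here $D\le2r$ is a power of two and $\mu$ is an eigenvalue of some $\rho_t$.*

*Proof.* In this proof we number the active cuts $1,\dots,a$. Let $T$ be the certificate that Lemma 1(a) assigns to an optimal approximation. At an active cut $s$, the fixed space of $T_s$ has codimension at most $r$. It therefore contains a unit vector $v_s$ with $v_s^*\varphi(S_s)v_s\le\varepsilon$.

*Choice of the interval.* Let $L$ range over $0,1,2,4,8,\dots$, and let $L'$ be the next term of this sequence. For $s+L\le a$, put
$$Z^{s,L}=T_{s+L}-\Phi^*_{s+L,s+L'}(T_{s+L'}),$$
omitting the second term when $s+L'>a$. Then $0\preceq Z^{s,L}\preceq I$. Define
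$$w(s,L)=\operatorname{Tr}\big(Z^{s,L}\,\Phi_{s,s+L}(v_sv_s^*)\big),\qquad c(s,L)=\operatorname{Tr}\big(Z^{s,L}\rho_{s+L}\big).$$
There are at most $\ell$ values of $L$, and telescoping gives $\sum_Lw(s,L)=1$.

The numbers $\operatorname{Tr}(T_t\rho_t)$, extended by zero for $t>a$, are nonincreasing and at most $\mathrm{OPT}$. Each of their decrements occurs at most $L'-L\le L+1$ times in $\sum_sc(s,L)$. Hence
$$\sum_{s,L}\frac{c(s,L)}{L+1}\le\ell\,\mathrm{OPT}.$$
It follows that fewer than $a/2$ pairs have $c(s,L)>2\ell(L+1)\mathrm{OPT}/a$. These pairs contribute less than $a/2$ to $\sum_{s,L}w(s,L)=a$. So do the pairs with $w(s,L)<1/(2\ell)$. Thus some pair satisfies
$$w(s,L)\ge\frac1{2\ell},\qquad c:=c(s,L)\le\frac{2\ell\,|J|\,\mathrm{OPT}}a,\qquad J=\{s,\dots,s+L\}.$$
We have $c>0$, because $\rho_{s+L}$ is positive definite.

*Choice of $D$ and $\mu$.* For $t\in J$, let $\nu=\Phi_{s,t}(v_sv_s^*)$ and $Z=\Phi^*_{t,s+L}(Z^{s,L})$. Then
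$$0\preceq Z\preceq I,\qquad\operatorname{Tr}(Z\rho_t)=c,\qquad\|\nu^{1/2}Z^{1/2}\|_F^2\ge\frac1{2\ell}.$$
Apply (2) to the squared singular values of $\nu^{1/2}Z^{1/2}$. For some power of two $D$, its $D$ largest singular values sum to at least $\sqrt{D/(2\ell^2)}$.

Set $\mu=8\ell^2c/D$. Since $I-\Lambda_t\preceq\rho_t/\mu$,
$$\|\nu^{1/2}(I-\Lambda_t)Z^{1/2}\|_1\le\|(I-\Lambda_t)Z^{1/2}\|_F\le\sqrt{c/\mu}=\sqrt{D/(8\ell^2)}.$$
So the $D$ largest singular values of $\nu^{1/2}\Lambda_tZ^{1/2}$ sum to at least $\sqrt{D/(8\ell^2)}$. The same holds for $\nu^{1/2}\Lambda_t$, as $Z\preceq I$. By Cauchy–Schwarz, $\mathsf K_D(\Lambda_t\nu\Lambda_t)\ge1/(8\ell^2)$.

One value of $D$ serves at least $|J|/\ell$ cuts. For this value the weight is at least $\gamma$, and $\mu D=8\ell^2c$ gives (4). Finally, lower $\mu$ to the largest eigenvalue of any $\rho_t$ that does not exceed it. This changes none of the $\Lambda_t$. ∎

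### 5.2 Finding a trail

The weight is a convex function of $vv^*$, so it cannot be maximized directly. We replace it by quadratic forms
$$q(x)=\frac1{|B|}\sum_{t\in B}\big\|(E_t\otimes\Lambda_t)V_{\tau,t}\,x\big\|^2-\kappa\,x^*\varphi(S_\tau)x,\qquad x\in H_\tau, \tag{5}$$
where $E_t$ is a projector on the first factor in (1). Suitable projectors will be learned from a random trajectory.

**Trajectories.** Let $J$ be an interval of active cuts with first element $s$, and let $m<|J|$. Mark each cut of $J$ independently with probability $m/|J|$. Let $\tau(t)$ be the last marked cut strictly before $t$, or $s$ if there is none. Splitting $J$ after every marked cut gives *blocks*, and $\tau(t)$ is constant on each block.

A trajectory starts from a state $\omega\succeq0$ of trace one on $H_s$. At a cut $t\in J$, let $C_j$ be the matrices in (1) for the pair $(\tau(t),t)$. Define
$$\sigma_t(\omega)_{jk}=\operatorname{Tr}(C_j\,\omega\,C_k^*),$$
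where $\omega$ is the current state, which acts on $H_{\tau(t)}$. This matrix is positive semidefinite and has trace one. If $t$ is marked, draw a vector $g$ with density $g^*\sigma_t(\omega)g$ relative to the standard Gaussian measure, and update
$$\omega\leftarrow\frac{C(g)\,\omega\,C(g)^*}{g^*\sigma_t(\omega)g},\qquad C(g)=\sum_j\bar g_jC_j .$$
To draw $g$, choose an eigenvector of $\sigma_t(\omega)$ with probability equal to its eigenvalue, and size-bias that Gaussian coordinate by its squared modulus.

The marks and the vectors $g$ form the *record*. The update rule has two consequences, both conditional on the marks.

- The expected state at a marked cut $\tau$ is $\Phi_{s,\tau}$ applied to the initial state.
- The joint density of the vectors $g$ is $\operatorname{Tr}(G\omega G^*)$, where $\omega$ is the initial state and $G$ is the product of the matrices $C(g)$.

**The search.** Go through all $J$, $D$ and $\mu$ of the form allowed in Lemma 3, and put $m=288\,\ell D/\gamma^2$. In each case below, output $(\hat v,\tau,\mu)$, where $\hat v$ is a unit top eigenvector of (5). The number $\hat D$ will be the dimension of the resulting trail.

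1. If $D\ge h$, use $\tau=s$, $B=J$, $E_t=I$ and $\hat D=2r$.
2. If $D<h$ and $|J|\le2m$, then for each $t\in J$ use $\tau=t$, $B=\{t\}$, $E_t=I$ and $\hat D=1$.
3. If $D<h$ and $|J|>2m$, sample a trajectory started from $I/N_s$, and denote its matrices $\sigma_t(\omega)$ by $\hat\sigma_t$. Put $\hat D=4D/\gamma$. Let $E_t$ project onto the top $\hat D$ eigenvectors of $\hat\sigma_t$, or onto all of them if there are fewer. Use every block $B$ with its cut $\tau$.

**Lemma 4.** *Let $\sigma,\hat\sigma\succeq0$ have trace one. The Kullback–Leibler divergence between the densities $g^*\sigma g$ and $g^*\hat\sigma g$ is at least $\|\sigma-\hat\sigma\|_F^2/18$.*

*Proof.* Let $b=\|\sigma-\hat\sigma\|_F>0$, and let $X=g^*(\sigma-\hat\sigma)g$ for a standard Gaussian $g$. In an eigenbasis, $X=\sum_i\lambda_i(|g_i|^2-1)$. Over $\mathbb R$ we have $\mathbb EX^2=2b^2$ and $\mathbb EX^4\le60b^4$. Over $\mathbb C$ we have $\mathbb EX^2=b^2$ and $\mathbb EX^4\le9b^4$. Hölder's inequality gives
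$$(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4\ge b^2/9 .$$
By Pinsker's inequality, the divergence is at least $(\mathbb E|X|)^2/2$. ∎

**Lemma 5.** *With probability at least $\gamma/(16r)$, the search outputs a triple $(\hat v,\tau,\mu)$ for which some trail $(\hat v,B,\hat D,\mu)$ has weight at least $\gamma/8$, overlap at most $\eta/32$, and*
$$\frac{\mu\max\{1,\hat D/h\}}{|B|}\le\frac{2^{16}\ell}{\gamma^5}\cdot\frac{\mathrm{OPT}}a. \tag{6}$$

*Proof.* In each of the three cases, the reduced matrix of $(E_t\otimes\Lambda_t)V_{\tau,t}x$ on $H_t$ has rank at most $\hat D$ and is dominated by $\Lambda_t\Phi_{\tau,t}(xx^*)\Lambda_t$. For a unit vector $x$, the first term of (5) is therefore at most the weight of $(x,B,\hat D,\mu)$, which is at most $1$.

Consequently, if the top eigenvalue of $q$ is at least $\gamma/8$, then $\hat v$ has weight at least $\gamma/8$ and overlap at most $1/\kappa=\eta/32$. It remains to check this eigenvalue bound together with (6). We use $v,J,D,\mu$ from Lemma 3 and write $\nu_t=\Phi_{s,t}(vv^*)$.

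*Case 1.* We have $q(v)\ge\gamma-\kappa\varepsilon=7\gamma/8$. Also $\max\{1,2r/h\}\le2h\le2D$, so (4) implies (6).

*Case 2.* Some $t\in J$ has $\operatorname{Tr}(\Lambda_t\nu_t)\ge\gamma$. By Lemma 2, $\operatorname{Tr}\big(\nu_t(\Lambda_t-\kappa\varphi(S_t))\big)\ge7\gamma/8$. The left side of (6) is $\mu\le2m\mu/|J|$, so (4) again implies (6).

*Case 3.* Let $\mathbb P$ be the law of the record started from $vv^*$. Let $\mathbb Q$ be its law started from $I/N_s$, which is the one the search samples. Since $vv^*\preceq I$, the formula for the joint density gives
$$d\mathbb P/d\mathbb Q\le N_s\le2r. \tag{7}$$
All expectations below are under $\mathbb P$. The trajectory started from $vv^*$ stays of rank one. Write $v_\tau v_\tau^*$ for its state at $\tau$, and $\sigma_t$ for its matrices $\sigma_t(\omega)$. The matrices $\hat\sigma_t$ and $E_t$ are functions of the same record.

By (7), the divergence of $\mathbb P$ from $\mathbb Q$ is at most $\ln(2r)\le\ell$. By the chain rule, it is the expected sum, over marked $t$, of the divergences between $g^*\sigma_tg$ and $g^*\hat\sigma_tg$. The mark at $t$ is independent of $(\sigma_t,\hat\sigma_t)$. Lemma 4 therefore gives
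$$\frac1{|J|}\sum_{t\in J}\mathbb E\|\sigma_t-\hat\sigma_t\|_F^2\le\frac{18\ell}m=\frac{\gamma^2}{16D}. \tag{8}$$

Choose nonrandom projectors $P_t\preceq\Lambda_t$ of rank at most $D$ with $\operatorname{Tr}(P_t\nu_t)=\mathsf K_D(\Lambda_t\nu_t\Lambda_t)$. Let $\psi_t=V_{\tau(t),t}\,v_{\tau(t)}$. Its reduced matrix on the first factor is $\sigma_t$, and
$$\mathbb E\|(I\otimes P_t)\psi_t\|^2=\operatorname{Tr}(P_t\nu_t).$$
The two reduced matrices of a vector have the same nonzero eigenvalues. Moreover, $\hat\sigma_t$ is at most $1/\hat D$ on the range of $I-E_t$. Hence
$$\|((I-E_t)\otimes P_t)\psi_t\|^2\le\mathsf K_D\big((I-E_t)\sigma_t(I-E_t)\big)\le\frac D{\hat D}+\sqrt D\,\|\sigma_t-\hat\sigma_t\|_F .$$
Subtracting, averaging over $t$ and using (8), we obtain
$$\frac1{|J|}\sum_{t\in J}\mathbb E\|(E_t\otimes\Lambda_t)\psi_t\|^2\ge\gamma-\frac\gamma4-\frac\gamma4=\frac\gamma2 .$$

Let $q_B$ be the form (5) for the block $B$, and let $\tau(B)$ be its cut. Define
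$$\Xi=\sum_B\left[\frac{|B|}{|J|}\Big(q_B(v_{\tau(B)})-\frac\gamma8\Big)-\frac\gamma{16m}\right].$$
Conditionally on the marks, Lemma 2 bounds the expected penalty term in $q_B(v_{\tau(B)})$ by $\kappa\varepsilon=\gamma/8$. The expected number of blocks is at most $m+1\le2m$. Thus $\mathbb E\,\Xi\ge\gamma/2-3\gamma/8=\gamma/8$.

Since $\Xi\le1$, we get $\mathbb P(\Xi>0)\ge\gamma/8$. By (7), $\mathbb Q(\Xi>0)\ge\gamma/(16r)$.

When $\Xi>0$, some summand is positive. Its block satisfies $q_B(v_{\tau(B)})>\gamma/8$ and $|B|\ge\gamma|J|/(16m)$. As $D<h$, the left side of (6) is at most
$$\frac{4\mu}\gamma\cdot\frac{16m}{\gamma|J|}=\frac{64\cdot288\,\ell}{\gamma^4}\cdot\frac{\mu D}{|J|},$$
and (4) completes the proof. ∎

### 5.3 From a trail to a certificate

**Lemma 6.** *Suppose that $(\hat v,B,\hat D,\mu)$, with $\hat v\in H_\tau$, has weight at least $\gamma/8$ and overlap at most $\eta/32$. Then one of the candidates formed from $(\hat v,\tau,\mu)$ has gain at least $\eta/32$ and*
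$$\frac{\text{cost}}{\text{gain}}\le\frac{2^{12}}{\eta^5}\cdot\frac{\mu\max\{1,\hat D/h\}}{|B|}.$$

*Proof.* Write $\nu_t=\Phi_{\tau,t}(\hat v\hat v^*)$.

*Choice of the candidate.* At least $\gamma|B|/16$ cuts of $B$ have $\mathsf K_{\hat D}(\Lambda_t\nu_t\Lambda_t)\ge\gamma/16$. By (2), there is a power of two $D\le\min\{\hat D,2r\}$ such that, at $\eta|B|$ or more of these cuts, the $D$-th eigenvalue of $\Lambda_t\nu_t\Lambda_t$ is at least $\eta/D$. Put
$$M_t=\nu_t-\frac\eta{2D\mu}\rho_t,\qquad\lambda=\frac\eta{2D}.$$
On the range of $\Lambda_t$ we have $\rho_t\preceq\mu I$. By the min-max principle, $M_t$ has $D$ eigenvalues at least $\lambda$ at these cuts.

Let $M_t^+$ and $M_t^-$ be the positive and negative parts of $M_t$. Then $\operatorname{Tr}M_t^+\in[0,1]$. Divide $[0,1]$ into intervals of length $\delta=\eta^2/64$. Among the cuts just found there is a set $B'$, with $|B'|\ge\delta\eta|B|$, on which $\operatorname{Tr}M_t^+$ varies by at most $\delta$.

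Let $W$ be the candidate (3) for this $D$ and $u=\max B'$. From $\operatorname{Tr}(M_uW_u)\ge0$ we get
$$W_0=\operatorname{Tr}(\rho_uW_u)\le2D\mu/\eta. \tag{9}$$

*The candidate is large on $D$ directions.* Fix $t\in B'$, and let $P$ project onto the top $D$ eigenvectors of $M_t$. We have $0\preceq W_t\preceq I$. Since $M_u=\Phi_{t,u}(M_t)$, we also have $\operatorname{Tr}(M_tW_t)=\operatorname{Tr}M_u^+$. Therefore
$$\delta\ge\operatorname{Tr}M_t^+-\operatorname{Tr}(M_tW_t)=\operatorname{Tr}\big(M_t^+(I-W_t)\big)+\operatorname{Tr}(M_t^-W_t)\ge\lambda\operatorname{Tr}\big(P(I-W_t)\big).$$
With $F=W_tP$, this gives $\|P-F\|_F^2\le\delta/\lambda=\eta D/32$.

*These directions are partly new.* Let $R=(I+S_t)^{-1}=I-\varphi(S_t)$. From $P\nu_tP\succeq\lambda P$ we get $\|\nu_t^{1/2}P\|_1\ge D\sqrt\lambda=\sqrt{\eta D/2}$. Lemma 2 gives $\|\nu_t^{1/2}\varphi(S_t)\|_F^2\le\eta/32$, and clearly $\|F\|_F^2\le D$. The decomposition $P=(P-F)+\varphi(S_t)F+RF$ now yields
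$$\sqrt{\eta D/2}\le\sqrt{\eta D/32}+\sqrt{\eta D/32}+\|RF\|_F .$$
Hence $\|RF\|_F^2\ge\eta D/8$.

*The gain.* Let $S'=S_t+FF^*$, so that $S'\preceq S_t+W_t$. Since $F^*RF\preceq I$, the Woodbury identity gives
$$\operatorname{Tr}\varphi(S')-\operatorname{Tr}\varphi(S_t)=\operatorname{Tr}\big(RF(I+F^*RF)^{-1}F^*R\big)\ge\eta D/16 .$$
Write $\varphi=\varepsilon+(1-2\varepsilon)\theta+\xi$. The function $\xi$ is nondecreasing and takes values in $[-\varepsilon,\varepsilon]$. As $FF^*$ has rank at most $D$, interlacing gives $\operatorname{Tr}\xi(S')-\operatorname{Tr}\xi(S_t)\le2\varepsilon D$. Consequently,
$$\operatorname{Tr}\theta(S_t+W_t)-\operatorname{Tr}\theta(S_t)\ge\eta D/16-2\varepsilon D\ge\eta D/32 .$$
If $t$ remains active, its deficit falls by at least $\eta D/32$. Otherwise it falls by at least $h$. The gain is thus at least $|B'|(\eta/32)\min\{h,D\}$. This is at least $\eta/32$, and also at least $2^{-11}\eta^4|B|\min\{h,D\}$. Dividing (9) by the last quantity proves the lemma. ∎

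### 5.4 The main result

**Theorem 2.** *Given a real or complex tensor $\mathcal X$ of order $d$, mode size $n$ and TT-rank $N$, a target rank $r$, and $p\in(0,1)$, a randomized algorithm computes in time $\mathrm{poly}(d,n,N,r,\log(1/p))$, with probability at least $1-p$, a tensor $\mathcal Y$ such that*
$$\operatorname{rank}_{TT}\mathcal Y\le r,\qquad\|\mathcal X-\mathcal Y\|^2\le\alpha\,\mathrm{OPT},\qquad\alpha=O\big(\sqrt r\,\log^{44}(2rd)\big).$$

*Proof.* We first analyze Steps 2–4 for the tensor produced by Step 1.

After Step 2, the cost of $S$ is at most
$$\frac{r+h+1}{h+1}\cdot\frac{\mathrm{OPT}}\varepsilon\le\frac{(h+1)\,\mathrm{OPT}}\varepsilon .$$
Each $S_t$ has the eigenvalue $1/\varepsilon$ with multiplicity at least $N_t-r-h$, and $\theta(1/\varepsilon)=1$. So every active deficit lies in $[h,2h]$, now and later. In particular,
$$ha\le\Delta(S)\le2ha\le2hd .$$

Every iteration gains at least $\eta/32$, so there are at most $64hd/\eta$ iterations. In each one we repeat the search $\lceil(16r/\gamma)\ln(64hd/(\eta p))\rceil$ times. By Lemma 5 and a union bound, with probability at least $1-p$ it succeeds in every iteration. The numbers of parameter choices and candidates are polynomial, as are the sizes of all matrices. This proves the bound on the running time.

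Let $\Delta_i$ be the total deficit before iteration $i$, and let $a_i$ be the number of active cuts. By Lemmas 5 and 6, the certificate added in this iteration costs at most
$$\Gamma\,\mathrm{OPT}\,\frac{\Delta_i-\Delta_{i+1}}{a_i}\le2h\,\Gamma\,\mathrm{OPT}\,\frac{\Delta_i-\Delta_{i+1}}{\Delta_i},\qquad\Gamma=\frac{2^{28}\ell}{(\gamma\eta)^5}=O(\ell^{36}).$$
The fraction $(\Delta_i-\Delta_{i+1})/\Delta_i$ equals $1$ in the last iteration and is at most $\ln(\Delta_i/\Delta_{i+1})$ in the others. These fractions sum to at most $1+\ln(2d)\le\ell$.

The final certificate therefore costs $O(h\ell^{37})\,\mathrm{OPT}$. Since $1/\varepsilon=O(\ell^7)$, Step 4 returns a tensor of TT-rank at most $r$ with ratio $\alpha'=O(h\ell^{44})$.

It remains to account for Step 1. Let $\mathrm{OPT}$ again refer to the original tensor. Step 1 moves this tensor by at most $\sqrt{2\,\mathrm{OPT}}$. The new optimum, before normalization, is thus at most $(1+\sqrt2)^2\,\mathrm{OPT}\le6\,\mathrm{OPT}$. The total squared error is at most $(4+12\alpha')\,\mathrm{OPT}$. ∎

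In the language of Sec. 2, any TT-Network can be distilled in polynomial time into one of width $r$ whose loss is within a factor $\alpha$ of the best possible at that width. For $r=d$, for example, the guaranteed ratio drops from $d-1$ to $d^{1/2+o(1)}$.

**Table 2.** Polynomial-time guarantees relative to the best tensor of TT-rank $r$.

| Algorithm | Output rank | Ratio of squared errors |
|---|---|---|
| TT-SVD | $r$ | $d-1$ |
| Shrinking sweep (Theorem 1) | $r$ | $r+1$ |
| Shrinking sweep (Theorem 1) | $K>r$ | $(K+1)/(K+1-r)$ |
| Theorem 2 | $r$ | $\sqrt r\,\mathrm{polylog}(rd)$ |

**Example on which both sweeps lose a linear factor.** A sharper analysis of the earlier algorithms could not give Theorem 2. Let $d=2r$, $w=2/(r+2)$ and
$$\mathcal X=\sqrt w\;e_0^{\otimes d}+\sqrt{1-w}\;\Omega^{\otimes d/2},\qquad\Omega=\frac1{\sqrt r}\sum_{i=1}^re_i\otimes e_i .$$
Up to scale, the second summand is the paired tensor of Khrulkov et al. (2018). It has TT-rank $r$, so $\mathrm{OPT}\le w$.

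At each odd cut, the smallest singular value belongs to the second summand. TT-SVD discards a fraction $1/r$ of its remaining mass each time, for a total error of at least $(1-1/e)(1-w)$. The shrinking sweep with $K=r$ erases this summand entirely at the first cut. Both ratios are at least $(1-1/e)\,r/2$, in either direction of the sweep.

**The case of agnostic learning.** Let $\varrho$ be an arbitrary quantum state on $(\mathbb C^n)^{\otimes d}$. The loss of a unit vector $\psi$ is $1-\psi^*\varrho\psi$. Let $\delta_r$ be the least loss of a matrix product state of bond dimension $r$, that is, of a unit tensor of TT-rank at most $r$.

Bakshi et al. (2025, Theorem B.2) give an improper learner. From copies of $\varrho$, it returns with high probability a matrix product state $\phi$ of loss at most $\delta_r+\zeta$. Its time, number of copies and output bond dimension are $\mathrm{poly}(d,n,r,1/\zeta)$.

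**Corollary 1.** *With $\mathrm{poly}(d,n,r,1/\zeta)$ time and copies of $\varrho$, one can find, with high probability, a matrix product state of bond dimension at most $r$ and loss at most $9\alpha\delta_r+\zeta$.*

*Proof.* Run the improper learner with accuracy $\zeta/(9\alpha)$, and put $b=\delta_r+\zeta/(9\alpha)$. The square root of the infidelity is a metric on quantum states (Gilchrist et al., 2005), so $\phi$ has $\mathrm{OPT}\le4b$. Apply Theorem 2 to $\phi$ and normalize the output, taking any product state if it is zero. The result has infidelity at most $4\alpha b$ with $\phi$. Its loss is at most $(1+2\sqrt\alpha)^2b\le9\alpha b$. ∎

## 6 Related work

The error bound for sequential SVD truncation is due to Oseledets (2011) for Tensor Trains and to Grasedyck (2010) for the Hierarchical Tucker format. Colbrook & Stepaniants (2026) refine TT-SVD at fixed ranks by comparing several first truncations. Mahankali et al. (2024) obtain ratios close to one, either with rank of order $dr$ up to logarithmic and accuracy factors, or in time exponential in $d$ and $r$.

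The closest work is that of Cedillo Vayson de Pradenne & Cotler (2026). Their sweep, which resembles Frequent Directions (Liberty, 2013), supplies our first two steps. They also learn matrix product states properly to arbitrary additive accuracy, in time exponential in the bond dimension. Corollary 1 has polynomial running time and pays a multiplicative factor instead.

Several of our tools have classical counterparts. Certificates are matrix versions of superharmonic functions and of the Lyapunov inequalities of model reduction. The nested projectors in Lemma 1(b) resemble those of Cuculescu (1971). The cost accounting in Step 3 is that of greedy covering (Wolsey, 1982), and (3) is a Helstrom test (Helstrom, 1976). Lemma 4 is a form of the fact that random measurements detect Frobenius distance (Sen, 2006). Inequality (8) uses the regret bound for a Bayes mixture, which Sharan et al. (2018) apply to prediction in hidden Markov models. Here it lets a sampled trajectory reveal a low-dimensional part of the network without our knowing where that part starts.

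## 7 Conclusion

We have shown that a recurrent TT-Network can be compressed to a prescribed width $r$ in polynomial time, with squared error within a factor $\sqrt r\,\mathrm{polylog}(rd)$ of the optimum. The square root balances two costs. Coming within $h$ of the target width costs a factor of about $r/h$, and removing the remaining directions costs a factor of about $h$.

The result is asymptotic. We have not optimized the large logarithmic exponent, and we do not analyze finite precision. The output also has a separate core at every position, even if the input shares its cores. We leave open whether $\sqrt r$ can be lowered further, and whether the same ratio is attainable for shared cores or for tree-shaped networks.

## References

- N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.
- A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. *STOC*, 2025.
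- C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.
- M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370, 2026.
- I. Cuculescu. Martingales on von Neumann algebras. *Journal of Multivariate Analysis*, 1971.
- A. Gilchrist, N. K. Langford, and M. A. Nielsen. Distance measures to compare real and ideal quantum processes. *Physical Review A*, 2005.
- L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM Journal on Matrix Analysis and Applications*, 2010.
- C. W. Helstrom. *Quantum Detection and Estimation Theory*. Academic Press, 1976.
- C. J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. *Journal of the ACM*, 2013.
- V. Khrulkov, A. Novikov, and I. Oseledets. Expressive power of recurrent neural networks. *ICLR*, 2018.
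- E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
- A. V. Mahankali, D. P. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. *ITCS*, 2024.
- I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 2011.
- P. Sen. Random measurement bases, quantum state distinction and applications to the hidden subgroup problem. *CCC*, 2006.
- V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.
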